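# Exact Conditions for Parameter Identifiability in Partially Observed Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model with latent variables is fully specified only if the observed covariance determines every edge coefficient. Dong et al. (2024) proposed a sufficient graphical condition, built on atomic covers with at most one latent variable each, and left exact conditions open. We show by a counterexample that their theorem needs a further hypothesis. We then describe *all* parameters that share a generic observed covariance, for covers that may overlap, may hold any number of latent variables, and may be confounded by other latent variables. This yields necessary and sufficient graphical conditions on several classes of graphs, and contains the repaired theorem of Dong et al. as a special case. A version without pure children strictly extends the matching criterion for sparse factor analysis. The proofs also give a recovery method based on linear algebra.

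## 1 Introduction and Related Work

Interventional and counterfactual queries in a linear causal model are answered from its edge coefficients. If the graph is known and everything is observed, regression supplies these coefficients. With latent variables, different coefficients can produce the same distribution, and one has to decide from the graph whether this happens.

One line of work identifies effects between observed variables. It includes the half-trek criterion [3], its latent-factor versions [4, 5], and the latent-subgraph criterion of Sturma and Drton [6], which allows arbitrary latent structure. A second line treats edges at latent variables, through indicator rules and instruments [9, 10] or in factor models [7, 8]. The closest work is that of Dong et al. [1], who study all coefficients when latent and observed variables may cause each other. Their main theorem is a sufficient condition, and they name a necessary and sufficient one as the eventual goal.

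Our contributions are the following.

- We give a graph that meets every hypothesis of the main theorem of [1] and is not identifiable (Proposition 1), and we repair that theorem (Corollary 1).
- We determine all equivalent parameters under weaker conditions than those of the repaired theorem (Theorem 2). Its bound of one latent variable per cover and its collider condition are removed, and its trek condition is relaxed to a rank condition.
- We derive necessary and sufficient graphical conditions (Theorem 2(ii), Corollary 2, Theorem 3). The first also decides each edge separately.
- We extend the argument to graphs without pure children (Theorem 4).

Several ingredients are borrowed. Filling in a covariance entry from a rank constraint goes back to Anderson and Rubin [7], and was localized in [8]. The disjoint-path condition for passing from total to direct effects is due to Hendrickx, Gevers and Bazanella [12]; a related bottleneck condition appears in the non-Gaussian theory of [13]. The linearization in the proof of Theorem 3 follows an idea used by van der Zander [14] for tree-shaped models.

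## 2 Preliminaries

### 2.1 Problem Setting

**Definition 1 (Model).** Let $\mathcal G$ be a DAG on $\mathbf V=\mathbf L\cup\mathbf X$, with $\mathbf L$ latent and $\mathbf X$ observed. The variables satisfy $\mathbf V=F^T\mathbf V+\epsilon$. The matrix $F=(f_{uv})$ is *supported on $\mathcal G$*, meaning that $f_{uv}=0$ unless $u\to v$. The noise is centered Gaussian with covariance $\Omega=\operatorname{diag}(\omega_v)$, where $\omega_v>0$, and $\omega_v=1$ for latent $v$. We write $\theta=(F,\Omega)$.

Let $T=((I-F)^{-1})_{\mathbf V,\mathbf X}$ be the matrix of total effects on observed variables, so that $\Sigma_{\mathbf X}=T^T\Omega T$. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in $\theta$.

Parents, children and descendants of a set are defined by unions, with $S\subseteq\mathrm{De}(S)$. Put $\mathrm{Nd}(S)=\mathbf V\setminus\mathrm{De}(S)$. A *leaf* is an observed variable without children. Two latent variables are *twins* if they have the same parents and the same children. This partitions $\mathbf V$ into *twin classes*, each observed variable being a class of its own.

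We use two quantities, both computable by maximum flow [11].

- $\rho(A,B)$ is the maximal, and hence generic, rank of $\Sigma_{A,B}$. It is the least $|S|+|S'|$ such that every trek from $A$ to $B$ meets $S$ on its $A$-side or $S'$ on its $B$-side. Here a trek is a pair of directed paths with a common source.
- $\lambda(S)$ is the largest number of vertex-disjoint directed paths from $S$ to $\mathbf X$, allowing length zero. It equals the generic rank of $T_{S,\mathbf X}$.

### 2.2 Framework Comparison

In [1, 2], an *atomic cover* is a single observed variable, or a set $K$ with $l\ge1$ latent members and the following properties.

- It has at least $l+1$ pure children that together form a union of atomic covers.
- It d-separates these children from at least $l+1$ further variables, each adjacent to all of $K$.
- It cannot be partitioned into smaller atomic covers.

Condition 1 of [1] asks that each latent variable lie in an atomic cover, and that no child of such a cover be adjacent to one of its neighbors. Condition 2 asks that $|W|+|S|\ge|K_1|+|K_2|$ whenever $W$ is a set of colliders of two atomic covers $K_1,K_2$, the set $S$ minimally d-separates them, and a latent variable is involved. Theorem 3 of [1] asserts identifiability under these two conditions together with:

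- **(D1)** Each atomic cover has at most one latent member.
- **(D2)** No simple trek between the latent member and an observed member of a cover contains another latent variable.

As in the proof in [1], we take a pure child of $K$ to have parent set exactly $K$, and the members of an atomic cover to be nonadjacent. The statement in [1] also applies two edge-adding operators to $\mathcal G$. Neither changes our counterexample.

That proof recovers latent variables one at a time. We first recover the linear *span* of each cover, and then separate its members using the other covers and the causal order.

## 3 Identifiability Theory

### 3.1 Definition of Identifiability and a Further Indeterminacy

**Definition 2 (Fiber and Identifiability).** The *fiber* of $\theta$ is the set of all parameters with the same $\Sigma_{\mathbf X}$. The graph is *identifiable* if the fiber of a generic $\theta$ contains only the sign changes $(SFS,\Omega)$, where $S$ is diagonal with entries $\pm1$ on $\mathbf L$ and $1$ on $\mathbf X$. An edge $u\to w$ is *identifiable* if $|f_{uw}|$ is constant on the fiber of a generic $\theta$.

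Dong et al. discuss indeterminacies of scale, sign and orthogonal transformation. There is a fourth, known from network identification [12].

**Theorem 1 (Shear Indeterminacy).** *Call $\Delta$ a shear if it is supported on $\mathcal G$ and $\Delta T=0$. In any DAG, a coefficient matrix has the same total effects $T$ as $F$ exactly when it equals $F+\Delta$ for a shear $\Delta$. Generically, the shears form a vector space of dimension*
$$\sum_{v\in\mathbf V}\big(|\mathrm{Ch}(v)|-\lambda(\mathrm{Ch}(v))\big).$$

**Example 1 (Example of a Shear).** Let $X_0\to L$, and let every child of $L$ be a child of $X_0$. Replacing $L$ by $L+tX_0$ changes the coefficients, but changes neither the graph nor $\Sigma_{\mathbf X}$.

### 3.2 Graphical Conditions on Covers

We first show what can go wrong with atomic covers.

**Proposition 1 (A Counterexample).** *Let a latent variable $L_0$ be the only parent of latent variables $L_1,\dots,L_4$, and let each of these be the only parent of four observed items. Add a leaf $Y$ whose parents are $L_0$ and all sixteen items. This graph satisfies Conditions 1 and 2 of [1], (D1) and (D2), yet every fiber is infinite.*

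The proof in [1] treats a latent variable as observed by means of its Lemma 2. That lemma computes covariances only with non-descendants of a pure child, and $Y$ descends from every pure child of $L_0$. The next definition makes the missing requirement explicit.

**Definition 3 (Measured Covers).** A *measurement system* is a list of sets, called *covers*, that begins with the singletons $\{x\}$ for $x\in\mathbf X$. Each later cover $K$ has $l\ge1$ latent members and a nonempty set $C$ of *indicators* such that:

1. Every indicator has parent set $K$. The set $C$ is a union of twin classes, each of which is an intersection of earlier covers.
2. For each twin class $J\subseteq C$ and each observed $x\in\mathrm{De}(J)$, some union $C'\subseteq C$ of twin classes satisfies
$$|C'|\ge l,\qquad x\notin\mathrm{De}(C'),\qquad \rho\big(K,\mathbf X\setminus\mathrm{De}(J\cup C')\big)=|K|.$$

Indicators may be latent and may have descendants. Covers may overlap or be nested, and their members may be adjacent.

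**Condition A (Coverage).** A measurement system is given in which every latent variable belongs to a cover.

**Definition 4 (Hulls and Blocks).** The *hull* $H(v)$ is the intersection of the covers containing $v$. A *block* is a class of variables with the same hull. A *block rotation* is an orthogonal matrix that is block diagonal for this partition and is the identity on $\mathbf X$.

Each observed variable is a block. Twins share a block, because covers with latent members are parent sets.

**Condition B (Orientation).** No variable has a child in its own hull, and the blocks can be ordered so that every edge goes from an earlier block to a later one.

The ordering always exists if the blocks are the twin classes, since a cycle of twin classes would lift to a cycle in $\mathcal G$. With leaves as indicators, Condition A follows from a matching.

**Proposition 2 (A Matching Test for Condition A).** *Let a family of sets contain every latent variable in its union. Suppose each member $K$, with $l\ge1$ latent variables, is the parent set of $l+1$ leaves, and its latent variables can be matched to distinct neighbors outside $K$ and these leaves. Then this family, preceded by the observed singletons, satisfies Condition A.*

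### 3.3 Identifiability of Parameters

**Theorem 2 (Complete Description of the Fiber).** *Assume Conditions A and B, and let $\theta$ be generic.*

*(i) A parameter $\theta'$ lies in the fiber of $\theta$ if and only if $\Omega'=\Omega$ and $T'=Q^TT$ for a block rotation $Q$.*

*(ii) Suppose the blocks are the twin classes. Then the fiber is*
$$\{(Q^T(F+\Delta)Q,\ \Omega):\ Q\text{ a block rotation},\ \Delta\text{ a shear}\}.$$
*The graph is identifiable if and only if it has no twins and*
$$\lambda(\mathrm{Ch}(v))=|\mathrm{Ch}(v)|\quad\text{for every }v.\tag{1}$$
*An edge $u\to w$ is identifiable if and only if neither endpoint has a twin and $\lambda(\mathrm{Ch}(u)\setminus\{w\})<\lambda(\mathrm{Ch}(u))$.*

*(iii) Suppose no variable has a parent in its own hull. Then the fiber consists of the pairs $(Q^TFQ,\Omega)$ for which $Q$ is a block rotation and $Q^TFQ$ is supported on $\mathcal G$.*

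Part (iii) gives conditions under which the indeterminacies listed in [1] are the only ones.

**Example 2 (Example for Theorem 2).** Let $L_1\to X_0\to L_2$. Add leaves $X_1,X_2$ with parents $\{L_1,X_0\}$, and leaves $X_3,X_4,X_5$ with parents $\{L_1,L_2\}$. Proposition 2 applies: match $L_1$ to $X_3$ for the first cover, and $L_1,L_2$ to $X_1,X_0$ for the second. The latent hulls are $\{L_1\}$ and $\{L_1,L_2\}$, so all blocks are singletons. By (iii), the graph is identifiable.

This graph violates Condition 1 of [1]. The latent-subgraph criterion [6, Theorem 3.5] certifies no effect in it either. Each leaf has $X_0$ as a semi-direct parent, so the first leaf treated must use an empty auxiliary set. It then needs an observed variable with no latent trek to it, but all observed variables are children of $L_1$.

**Corollary 1 (Repair of the Theorem of Dong et al.).** *Assume Condition 1 of [1], (D1) and (D2). For an atomic cover $K$ with a latent member, let $C(K)$ consist of its pure children that are atomic covers by themselves. Suppose that for each such $K$, no observed variable descends from every member of $C(K)$. Then Conditions A and B hold and $\mathcal G$ is identifiable.*

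With leaf indicators we obtain an exact criterion, with no assumption on neighbors, colliders or treks.

**Corollary 2 (Exact Condition for One Latent Variable per Cover).** *Suppose each latent $L$ has two leaves with the same parent set $\{L\}\cup X_L$, where $X_L\subseteq\mathbf X\setminus\mathrm{Ch}(L)$. Then $\mathcal G$ is identifiable if and only if every latent variable has at least three neighbors and (1) holds. If no $L$ has a parent in $X_L$, then (1) can be omitted.*

We next consider blocks whose members need not be twins.

**Definition 5 (Pair Graph).** The vertices of the *pair graph* are the blocks of size two, called *pairs*. Two pairs have a *solid link* if $\mathcal G$ has exactly three edges between them. They have a *dashed link* if it has exactly two, with no common endpoint. A pair is *marked* if it meets a dashed link. A pair is *pinned* if either of the following holds.

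- (a) There is another block in which exactly one of its two members has a neighbor.
- (b) In its connected component under solid links, the number of solid links plus the number of marked pairs exceeds the number of pairs.

**Theorem 3 (Exact Condition for Blocks of Size at Most Two).** *In the setting of Theorem 2(iii), suppose every block has at most two members. Then $\mathcal G$ is identifiable if and only if every connected component of the pair graph, under both kinds of link, contains a pinned pair.*

**Example 3 (Example for Theorem 3).** Give two latent variables six common leaves, and give one of them an observed parent. They form an atomic cover and a pinned pair. Thus (D1) is not necessary for identifiability of $\mathcal G$ itself. The necessity argument in [1] treats the latent members of a cover as twins.

Now take three pairs, each with five leaves, joined in a triangle by solid links. There are no twins, but the graph is not identifiable. Adding a fourth such pair, with solid links to two of the others, makes it identifiable.

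**Remark 1 (Role of Condition B).** Markov equivalent DAGs parameterize the same correlation matrices of $\mathbf V$, so identifiability is shared across an equivalence class. This shows that the first half of Condition B cannot be dropped from Theorem 2(ii). Let $L\to X_0$ and give these two variables three common leaves. There are no twins and (1) holds, but reversing $L\to X_0$ gives an equivalent graph with the shear of Example 1.

Finally, we remove the requirement that indicators share a parent set.

**Definition 6 (Recovered Sets and Resolved Blocks).** Fix any partition of $\mathbf V$ into blocks such that observed variables are singletons and $\mathrm{Pa}(J)\subseteq\mathrm{Nd}(J)$ for each block $J$. Apply the following rules repeatedly.

- **(R1)** Subsets of $\mathbf X$ are *recovered*. So are unions and intersections of recovered sets.
- **(R2)** Let $J$ be a block and $K\subseteq\mathrm{Nd}(J)$, with $K$ and $K\cup J$ recovered. Then $J$ is *resolved* if $\mathbf X\cap\mathrm{De}(J)$ has an ordering $x_1,\dots,x_r$ with the following property. For each $i$ there are recovered sets $A\supseteq K$ and $Z\subseteq\mathrm{Nd}(J)$, and a set $Y\subseteq\{x_1,\dots,x_{i-1}\}$, such that
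$$\rho\big(A\cup\mathrm{Pa}(J),\,Z\cup Y\cup\{x_i\}\big)=\rho(A,\,Z\cup Y).\tag{2}$$
- **(R3)** Let $C$ be a union of resolved blocks, with $K\cup C$ recovered and $K\cup\mathrm{Pa}(C)\subseteq\mathrm{Nd}(C)$. If $\mathrm{Pa}(C)\setminus K$ can be matched to distinct children in $C$, then $K\cup\mathrm{Pa}(C)$ is recovered.
- **(R4)** If $J$ is resolved and $K\supseteq\mathrm{Pa}(J)$ is recovered, then $K\cup J$ is recovered.

If $\mathrm{Pa}(J)\subseteq K$ in (R2), then (2) holds with $A=Z=K$ and $Y=\emptyset$. We call this the *regression case*.

**Theorem 4 (Identifiability without Pure Children).** *If every block is resolved, then statements (i) and (ii) of Theorem 2 hold for this partition. With singleton blocks, this hypothesis is met by every factor graph whose latent variables are all certified by the matching criterion of [8], and by some factor graphs on which that criterion certifies none.*

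## 4 Parameter Recovery Method

The proof of Theorem 4 is constructive. Given $\Sigma_{\mathbf X}$ and a sequence of rule applications, maintain the Gram matrix of $\mathbf X$ and of the noise directions found so far, together with a basis for the span of each recovered set. Rules (R1), (R3) and (R4) are sums, intersections and orthogonal projections of subspaces.

For (R2), choose vectors $y_j$ that extend a basis for $K$ to one for $K\cup J$. Write $y_j=e_j+p_j$, with $e_j$ in the noise span of $J$ and $p_j$ in the span of $K\cup\mathrm{Pa}(J)$. On non-descendants of $J$, the covariances of $p_j$ are those of $y_j$. For each $x_i$ in turn, solve for a combination $a$ of $A$ that has the same covariances as $p_j$ with $Z\cup Y$. By (2), $\operatorname{Cov}(p_j,x_i)=\operatorname{Cov}(a,x_i)$. This determines the covariances of $e_j$ with all earlier vectors, and $\operatorname{Cov}(e_j,e_k)=\operatorname{Cov}(e_j,y_k)$.

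At the end, choose an orthonormal noise basis for each latent block and read off $T$ and $\Omega$. If the blocks are twin classes, any solution of the linear system $(I-F)T=I_{\mathbf V,\mathbf X}$ supported on $\mathcal G$ gives a point of the fiber.

## 5 Conclusion

We described the generic fibers of partially observed linear causal models with measured covers. The description repairs and extends the main theorem of [1], and gives exact graphical conditions when the blocks are twin classes, or have size at most two and no variable is adjacent to a member of its hull.

## A Proofs

We use covariance as an inner product. Write $\langle S\rangle$ for the span of the variables in $S$, and $E_S$ for the span of their noise terms. For every parameter, the variables are linearly independent and $E_S\perp\langle\mathrm{Nd}(S)\rangle$. Primes on these objects refer to a second parameter $\theta'$, which is never assumed generic.

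### A.1 Proof of Theorem 1

The matrix $T$ is the unique solution of $(I-F)T=I_{\mathbf V,\mathbf X}$, which gives the first claim. Row $v$ of a shear is an arbitrary element of the left kernel of $T_{\mathrm{Ch}(v),\mathbf X}$. That matrix has generic rank $\lambda(\mathrm{Ch}(v))$. ∎

### A.2 Proof of Proposition 1

Each $\{L_i\}$ with $i\ge1$ is an atomic cover, with two items as pure children and the other two as neighbors. Then $\{L_0\}$ is one, with pure children $L_1,L_2$ and neighbors $L_3,L_4$. The required d-separations hold because $Y$ is a collider on every path through it, and deleting $Y$ leaves a rooted tree.

Every singleton is therefore an atomic cover, so no larger set is, and (D1) and (D2) hold. The graph has no triangle, which gives Condition 1. The only collider is $Y$, and any two of its parents are joined by a trek. So Condition 2 reads $1+|S|\ge2$ with $S\ne\emptyset$, and holds.

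Let $R$ be the vector of items and $Y=a^TR+fL_0+\epsilon_Y$. Write $L_0=\beta^TR+e$, with $e$ independent of $R$. Given $R$, the variable $Y$ has mean $(a+f\beta)^TR$ and variance $f^2\operatorname{Var}(e)+\omega_Y$. Both are preserved by
$$f\mapsto f+t,\qquad a\mapsto a-t\beta,\qquad \omega_Y\mapsto\omega_Y+\big(f^2-(f+t)^2\big)\operatorname{Var}(e).$$
This is a valid parameter for small $t$, and the law of $R$ is unchanged. ∎

### A.3 Proof of Proposition 2

Take the $l+1$ leaves as the indicators $C$ of $K$. For $J=\{c\}$ choose $C'=C\setminus\{c\}$. It remains to show that $\rho(K,\mathbf X\setminus C)=|K|$. Let $\theta$ be generic, and let $y\in\langle K\rangle$ be orthogonal to $\mathbf X\setminus C$.

Let $K_1\ne K$ be another member of the family. Its indicators $c$ and its observed members lie in $\mathbf X\setminus C$. Each such $c$ is a leaf, so $y\perp\epsilon_c$, and hence $y\perp c-\epsilon_c$. These vectors together with $K_1\cap\mathbf X$ generically span $\langle K_1\rangle$. Thus $y\perp\langle K_1\rangle$.

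Let $N$ be the set of matched neighbors of $K$. Each lies in $\mathbf X\setminus C$ or in some $K_1\ne K$, so $y$ is orthogonal to $(K\cap\mathbf X)\cup N$. The square matrix $\Sigma_{K,(K\cap\mathbf X)\cup N}$ is nonsingular when only the matching edges have nonzero coefficients. It is therefore generically nonsingular, and $y=0$. ∎

### A.4 Proof of Theorem 4

**Lemma 1.** *Let $\theta$ be generic and let $\theta'$ lie in its fiber. After any sequence of rule applications, let $D$ be the union of the resolved blocks and put $U=\langle\mathbf X\rangle+E_D$. There is a linear isometry $\varphi:U\to\langle\mathbf V\rangle'$ such that:*

- *$\varphi(x)=x'$ for each observed $x$;*
- *$\varphi(E_J)=E_J'$ for each resolved block $J$;*
- *$\langle K\rangle\subseteq U$ and $\varphi\langle K\rangle=\langle K\rangle'$ for each recovered set $K$.*

*Moreover, $T_{J,\mathbf X}$ has full row rank for each resolved $J$.*

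*Proof.* Initially $\varphi$ exists because $\Sigma_{\mathbf X}=\Sigma_{\mathbf X}'$. We check each rule.

*(R1) and (R4).* By linear independence, unions and intersections of sets correspond to sums and intersections of spans. An injective linear map preserves both. In (R4), $\langle K\cup J\rangle=\langle K\rangle+E_J$ under both parameters.

*(R3).* Let $P$ and $P'$ be the orthogonal projections with kernels $E_C$ and $E_C'$. Then $PU\subseteq U$ and $\varphi P=P'\varphi$. The map $P$ fixes $K$ and sends $c\in C$ to $c-\epsilon_c$. Hence $P\langle K\cup C\rangle\subseteq\langle K\cup\mathrm{Pa}(C)\rangle$, and likewise under $\theta'$.

Under $\theta$ equality holds, because the matching gives $F_{\mathrm{Pa}(C)\setminus K,\,C}$ full row rank. So $\langle K\cup\mathrm{Pa}(C)\rangle$ lies in $U$ and is mapped into its primed version. The two have the same dimension, so the map is onto.

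*(R2).* We may assume $J$ is not yet resolved. For $v\in J$ write
$$\varphi(v)=\sum_{w\in J}m_{vw}w'+k_v,\qquad k_v\in\langle K\rangle'.$$
The matrix $(m_{vw})$ is invertible, since both $K$ and $K\cup J$ are recovered. Define
$$e_v=\sum_{w\in J}m_{vw}\epsilon_w',\qquad p_v=v-\epsilon_v,\qquad p_v'=\varphi(v)-e_v.$$
Then $p_v\in\langle\mathrm{Pa}(J)\rangle$ and $p_v'\in\langle K\cup\mathrm{Pa}(J)\rangle'$. We claim that for all $u\in U$,
$$\operatorname{Cov}(\epsilon_v,u)=\operatorname{Cov}(e_v,\varphi u),\quad\text{or equivalently}\quad\operatorname{Cov}(p_v,u)=\operatorname{Cov}(p_v',\varphi u).\tag{3}$$
The first form reads $0=0$ if $u\in E_D$, or if $u$ is in the span of a recovered subset of $\mathrm{Nd}(J)$. It remains to treat $u=x_i$, which we do by induction on $i$.

Put $B=Z\cup Y$, so that (3) holds on $\langle B\rangle$. The matrix $\Sigma_{A,B}$ has rank $\rho(A,B)$ by genericity. So does $\Sigma'_{A,B}$, because $A$ and $B$ are recovered and $\varphi$ is an isometry. By (2), adding the rows $\mathrm{Pa}(J)$ and the column $x_i$ does not raise the rank under either parameter.

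Under $\theta$, this gives $a\in\langle A\rangle$ with $p_v-a\perp\langle B\cup\{x_i\}\rangle$. Under $\theta'$, it shows that any vector of $\langle A\cup\mathrm{Pa}(J)\rangle'$ orthogonal to $\langle B\rangle'$ is orthogonal to $x_i'$. The vector $p_v'-\varphi a$ is of this kind, by $K\subseteq A$ and by (3) on $\langle B\rangle$. Therefore
$$\operatorname{Cov}(p_v',x_i')=\operatorname{Cov}(\varphi a,x_i')=\operatorname{Cov}(a,x_i)=\operatorname{Cov}(p_v,x_i),$$
which proves (3).

For $w\in J$ we have $p_w\perp E_J$ and $p_w'\perp E_J'$. Taking $u=w$ in (3) thus gives $\operatorname{Cov}(\epsilon_v,\epsilon_w)=\operatorname{Cov}(e_v,e_w)$. All inner products agree, so $\epsilon_v\mapsto e_v$ extends $\varphi$ isometrically, with $\varphi(E_J)=E_J'$.

Finally, suppose $e\in E_J$ is orthogonal to $\mathbf X$. It is then orthogonal to the old space $U$, hence to $\langle J\rangle$, and so $e=0$. Since $\operatorname{Cov}(\epsilon_v,x)=\omega_vT_{vx}$, this is the rank claim. ∎

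**Statement (i).** Suppose all blocks are resolved. For observed $x$ we have $\varphi(\epsilon_x)=t\epsilon_x'$ for some $t$. Comparing variances gives $\omega_x=t^2\omega_x'$, and comparing covariances with $x$ gives $\omega_x=t\omega_x'$. So $t=1$ and $\Omega'=\Omega$.

The latent noise terms are orthonormal, so $\varphi(\epsilon)=Q\epsilon'$ for a block rotation $Q$. Applying $\varphi$ to $\mathbf X=T^T\epsilon$ gives $T'=Q^TT$. The converse follows from $Q\Omega Q^T=\Omega$.

By the rank claim, $T'$ determines $Q$. In particular, *a nondiagonal $Q$ never yields a mere sign change*.

**Statement (ii).** There are no edges within a twin class, and from one class to another either all edges or none are present. Conjugation by a block rotation therefore preserves support. If $T'=Q^TT$, then $QF'Q^T$ has total effects $T$, so by Theorem 1 it equals $F+\Delta$ for a shear $\Delta$. Conversely, $Q^T(F+\Delta)Q$ has total effects $Q^TT$. This gives the fiber. It reduces to the sign changes exactly when there are no twins and no nonzero shears, and the latter is (1).

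If an endpoint of $u\to w$ has a twin, rotating the two twins changes $|f_{uw}|$. Otherwise the values on the fiber are $\pm(f_{uw}+\Delta_{uw})$. Every shear has $\Delta_{uw}=0$ exactly when deleting row $w$ lowers the rank of $T_{\mathrm{Ch}(u),\mathbf X}$.

**The matching criterion.** In a factor graph all edges go from $\mathbf L$ to $\mathbf X$. Given a set $S$ of certified latent variables, let $\Gamma=F_{\mathbf L\setminus S,\mathbf X}^TF_{\mathbf L\setminus S,\mathbf X}$. By Definition 4.6 and Lemma 4.3 of [8], a step certifying $h$ provides an observed $v$ with $\mathrm{Pa}(v)\setminus S=\{h\}$, and disjoint sets $W_1,W_2\subseteq\mathbf X\setminus\{v\}$ of equal size, such that
$$\det\Gamma_{W_1,W_2}\not\equiv0,\qquad \det\Gamma_{W_1\cup\{v\},W_2\cup\{v\}}\equiv0.$$

Assume inductively that each member of $S$ is recovered as a singleton. Consider (2) with $J=\{v\}$, $A=S\cup W_1$, $Z=S\cup W_2$ and $K=Y=\emptyset$. Taking Schur complements of $\Sigma_{S,S}=I$ turns the two matrices in (2) into the two displayed submatrices of $\Gamma$, after multiplying row $h$ by $f_{hv}$. So (2) holds and $\{v\}$ is resolved.

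Now (R3) recovers $S\cup\{h\}$, the regression case resolves $\{h\}$, and (R4) recovers $\{h\}$. Once $\mathbf L$ is recovered, the regression case resolves every observed variable.

For strictness, take three factors and make each two of them the parent set of three leaves. No variable has exactly one parent, so the matching criterion cannot start. Proposition 2 applies and all hulls are singletons, so A.5 resolves every block. ∎

### A.5 Proof of Theorem 2

Use the blocks of Definition 4. Condition B gives $\mathrm{Pa}(J)\subseteq\mathrm{Nd}(J)$ for each of them. If $w\in H(v)$ then $H(w)\subseteq H(v)$, so every hull is a union of blocks.

**Step 1: every cover is recovered.** We proceed along the list. Let $K$ have indicators $C$. Each twin class $J\subseteq C$ is an intersection of earlier covers, so it is recovered and is a block. Given an observed $x\in\mathrm{De}(J)$, take $C'$ from Definition 3 and put
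$$A=C'\cup(K\cap\mathbf X),\qquad Z=\mathbf X\setminus\mathrm{De}(J\cup C').$$

The noise terms of $C'$ are orthogonal to $Z\cup\{x\}$. On these columns the rows $C'$ are therefore combinations of the rows $K$, which gives $\rho(A\cup K,Z\cup\{x\})\le|K|$. Also $\Sigma_{A,Z}=M\Sigma_{K,Z}$, where $M$ consists of the rows $F_{K,C'}^T$ and unit rows for $K\cap\mathbf X$. Since $|C'|\ge l$, the matrix $M$ generically has full column rank. Hence $\rho(A,Z)=\rho(K,Z)=|K|$.

So (R2), with empty base set and $Y=\emptyset$, resolves $J$. By induction along the list, every member of a cover has an observed descendant, so some $C'$ exists and $|C|\ge l$. Acyclicity gives $K\subseteq\mathrm{Nd}(C)$. Now (R3), applied to $K\cap\mathbf X$ and $C$, recovers $K$.

It follows that $\mathbf V$ and all hulls are recovered.

**Step 2: every block is resolved.** Order the blocks $J_1,\dots,J_s$ as in Condition B, and put $W_j=J_1\cup\dots\cup J_j$. We use downward induction, starting from the recovered set $W_s=\mathbf V$. Suppose $W_j$ is recovered, let $J=J_j$, and define
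$$K=\{u\in W_j:H(u)\cap J=\emptyset\}.$$

- $K$ is recovered, because it is the union of the sets $H(u)\cap W_j$ over $u\in K$.
- $K\cup J$ is recovered, because it equals $K\cup(H(v)\cap W_j)$ for $v\in J$. Indeed, if $w\in H(v)$ and $H(w)$ meets $J$, then $H(w)=H(v)$, so $w\in J$.
- $\mathrm{Pa}(J)\subseteq K$. Otherwise the hull of some parent would meet $J$, hence contain $J$, and so contain a child of that parent.
- $K\subseteq W_{j-1}\subseteq\mathrm{Nd}(J)$.

The regression case resolves $J$. Then (R3), applied to $W_{j-1}$ and $J$, recovers $W_{j-1}$. This completes the induction, and Theorem 4 gives (i) and (ii).

**Step 3: statement (iii).** We show by upward induction that each block $J$ is recovered. Let $P$ be the union of the blocks meeting $\mathrm{Pa}(J)$. It is recovered by induction, so (R4) recovers $P\cup J$. The common hull of the members of $J$ is a union of blocks and contains none of their parents. Its intersection with $P\cup J$ is therefore $J$, and $J$ is recovered.

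Consequently $\varphi(\mathbf V)=M\mathbf V'$ with $M$ block diagonal. Applying $\varphi$ to $\epsilon=(I-F^T)\mathbf V$ gives
$$(I-F^T)M=Q(I-F'^T).$$
The diagonal blocks of $F$ and $F'$ vanish, so $M=Q$, and then $F'=Q^TFQ$. The converse follows from (i). ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** List the observed singletons, and then the atomic covers $K=\{L\}\cup X_K$ in reverse topological order of $L$. Use $C(K)$ as the indicators of $K$.

Any atomic cover among the pure children of $K$ is a singleton. Otherwise, by (D1), it contains a latent $q$ and an observed $x$, and the trek $q\leftarrow L\to x$ violates (D2). Hence $|C(K)|\ge2$. A latent indicator is an earlier cover, and it has no twin because it is the only parent of its pure children. So part 1 of Definition 3 holds.

From any indicator $d$, pass repeatedly to an indicator of the current singleton cover until an observed variable $r(d)$ is reached. Call this path the *chain* of $d$. All its vertices except the last are latent, and each vertex after $d$ has its predecessor as its only parent.

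For part 2, take $c\in C(K)$ and an observed $x\in\mathrm{De}(c)$. By hypothesis some $c'\in C(K)$ has $x\notin\mathrm{De}(c')$. It suffices to find an observed $z\notin\mathrm{De}(\{c,c'\})$ joined to $L$ by a simple trek that avoids $X_K$. Setting all coefficients off that trek to zero then shows $\rho(K,X_K\cup\{z\})=|K|$.

If $C(K)$ has a third member $d$, take $z=r(d)$. Its ancestors lie on the chain or are ancestors of $K$, so they exclude $c$ and $c'$.

Otherwise $C(K)=\{c,c'\}$, and $K$ d-separates this set from some neighbor $N\notin K$ of $L$. In particular $N\notin\mathrm{De}(C(K))$. If $N$ is observed, take $z=N$. If it is latent, choose an atomic cover $K_1\ni N$ and an indicator $d\in C(K_1)\setminus\{L\}$, and take $z=r(d)$. We check the two requirements.

- *The trek.* The variable $L$ is not on the chain of $d$, since $N$ could then be neither its parent nor its child. So the edge between $L$ and $N$, the edge $N\to d$ and the chain form a simple trek. It contains $N$, so (D2) gives $z\notin X_K$. Its other vertices are latent.
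- *Non-descendance.* No member of $C(K)$ is on the chain, since $L$ is not a parent of any chain vertex. If one were an ancestor of $z$, it would be an ancestor of a member of $K_1$, necessarily an observed one. Prepending $N$ and $L$ to that path gives a simple trek that violates (D2) for $K_1$.

Thus Condition A holds. Each latent hull lies in a set $\{L\}\cup X_K$ with nonadjacent members. So all blocks are singletons, Condition B holds, and Theorem 2(iii) leaves only sign changes. ∎

**Corollary 2.** Condition (1) is necessary by Theorem 1. Suppose the two leaves are the only neighbors of $L$, with coefficients $f_1,f_2$. For $t$ near $1$, replace these by $tf_1,f_2/t$, and adjust the two noise variances so that each $f_i^2+\omega_i$ stays fixed. This preserves $\Sigma_{\mathbf X}$, so three neighbors are necessary.

Conversely, assume both conditions. Then $L$ has a neighbor outside $X_L$ and its two leaves. If not, its third neighbor is a parent $x\in X_L$, and the two leaves are its only children. Every path from $L$ to $\mathbf X$ then meets another child of $x$, which contradicts (1).

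Proposition 2 now applies to the sets $\{L\}\cup X_L$. The blocks are singletons and Condition B holds, so Theorem 2(ii) gives identifiability. If no $L$ has a parent in $X_L$, the third neighbor lies outside $X_L$ automatically, and Theorem 2(iii) applies without (1). ∎

### A.7 Proof of Theorem 3

By Theorem 2(iii) and A.4, the graph is identifiable exactly when, for generic $F$, every block rotation with $Q^TFQ$ supported on $\mathcal G$ is diagonal.

For a pair $J=\{a,b\}$, the columns of $Q_J$ are proportional to $(s_J,t_J)^T$ and $(-t_J,s_J)^T$. So $Q_J$ is described, up to column signs, by a point $[s_J:t_J]$ of the real projective line. It is diagonal exactly when $t_J=0$, and antidiagonal exactly when $s_J=0$.

All edges between two blocks have the same direction, say from $I$ to $J$. The support constraint on $Q_I^TF_{I,J}Q_J$ takes one of four forms.

1. *No edges or all edges.* There is no constraint.
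2. *Some edges, and a zero row or column.* A zero row is preserved exactly when $Q_I$ is diagonal, and a zero column exactly when $Q_J$ is diagonal. There is no further constraint. These are the pins of type (a).
3. *A dashed link.* Let $f,g$ be its coefficients, with $f^2\ne g^2$. The constraint makes $Q_I^TF_{I,J}F_{I,J}^TQ_I$ diagonal, so $Q_I$ is a signed permutation matrix. The same holds for $Q_J$. The constraint is therefore equivalent to $t_I=t_J=0$ or $s_I=s_J=0$.
4. *A solid link.* The single zero entry gives
$$\alpha\,s_It_J+\beta\,t_Is_J+\gamma\,t_It_J=0,$$
where $\alpha,\beta,\gamma$ are the three edge coefficients up to sign. In particular, $t_I=0$ if and only if $t_J=0$.

Different components of the pair graph thus impose independent constraints. On each component, either all $t_J$ vanish or none does. A pin of type (a) excludes the second alternative.

In a component without such a pin, the second alternative lets us normalize $t_J=1$. It then amounts to a linear system, with $s_J=0$ at each marked pair and $\alpha s_I+\beta s_J+\gamma=0$ on each solid link. The system splits over the components under solid links, and different links involve different parameters.

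Consider a solid component with $k$ pairs, $e$ links and $z$ marked pairs. It gives $e$ equations in $k-z$ unknowns.

If $e+z>k$, the coefficient matrix has rank below $e$. The constants $\gamma$ are independent parameters, so generically there is no solution. This is a pin of type (b).

If $e+z\le k$, the component is a tree with at most one marked pair, or it has exactly one cycle and no marked pair. In the first case, orient the links away from a root, chosen to be the marked pair if there is one. In the second, orient them around the cycle and away from it. The heads of the links are distinct unmarked pairs. Hence the coefficient matrix generically has full row rank, and a real solution exists.

A component of the pair graph therefore admits a nondiagonal solution exactly when it contains no pinned pair. ∎

## B Limitations

Our conditions are exact on the stated classes, and do not characterize identifiability for all DAGs. In particular, we do not classify all graphs that satisfy the hypotheses of [1] but violate the added hypothesis of Corollary 1. For blocks outside the scope of Theorems 2(ii) and 3, the fiber is described algebraically and we give no graphical test. We do not claim to contain the half-trek criteria, or the extension in [8] that uses the Ledermann bound. Section 4 concerns the population covariance, and finite-sample behavior is not studied.
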